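\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Trade-off between Width and Lipschitz Product\\
for Kolmogorov--Arnold Networks that Multiply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Lipschitz cost of computing $x_1\cdots x_n$ with a Kolmogorov--Arnold Network (KAN) of any hidden width $w<n$. The cost is the path sum $Q$, a scale-invariant form of the layer-wise Lipschitz product $P$. First, at uniform error $\eps$ on $[0,1]^n$, the least possible $Q$ lies between $c\,\eps^{-1/(2^w-1)}$ and $C(\eps^{-1/(2^w-1)}+w)$, with absolute constants $c,C>0$. The lower bound holds at every depth and restricts only the first hidden layer. Second, for exact representation on $[a,1]^n$ the corresponding order is $a^{-1/2^{w-1}}$, so each additional neuron takes a square root of the cost. For $(x_1\cdots x_n)^r$, the base $2$ becomes $r+1$ in both results. Third, under the constraint $P\le1$, the least depth at width $2\le w<n$ is $\log_w(1/\eps)/(2^w-1)+O(w^2)$, and exact representation on the whole cube needs width exactly $n$. Fourth, in the two-layer format of Kolmogorov and Sprecher, $\Theta(\log\log(1/\eps))$ terms are necessary and sufficient to reach error $\eps$ with $P\le1$ for all $n$. Tankman (2026) constructed KANs with $P\le1$ for computation trees and asked for lower bounds on the width and on $P$. Our results give both, with matching constructions, on the test functions of that paper.
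\end{abstract}

\section{Introduction}

Kolmogorov--Arnold Networks \cite{liu} build multivariate functions from addition and univariate edge functions. They are deep versions of the superposition formula of Kolmogorov and Sprecher \cite{kolmogorov,sprecher},
\begin{equation}\label{eq:KS}
\sum_{q=1}^{w}\Phi_q\Bigl(\sum_{i=1}^n\varphi_{q,i}(x_i)\Bigr).
\end{equation}
Tankman \cite[Corollary~4.4]{tankman} considered computation trees with $N$ nodes over $\{+,-,\times,\sin,\cos\}$ whose multiplications have inputs in $[0,1]$. He showed that a single architecture, of width at most $n+8N$ and depth at most $3N$, approximates such a tree to any accuracy with layer-wise Lipschitz product $P\le1$. He asked whether the width can be reduced, and whether $P$ can be forced to grow \cite[Section~7.2]{tankman}. His Jacobian bound cannot detect growth as the error tends to zero, since it sees only the gradient of the target.

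We study these questions for the main example of \cite{tankman},
\[
\Pi(x)=x_1\cdots x_n ,\qquad x\in[0,1]^n .
\]
They have to be studied together. One hidden neuron already achieves any accuracy: for fixed $n$, the function $\exp\sum_i\log(x_i+\delta)$ has error $O(\delta)$. The price is a Lipschitz product of order $1/\delta$. With $w$ neurons one can extrapolate to $\delta=0$ from the shifts $\delta,2\delta,\dots,w\delta$, in the manner of Ben-Or's interpolation (see \cite{nw}). This gives error $\eps$ at cost $O(\eps^{-1/w})$. We show that the optimal cost is much smaller, and is of order
\[
\eps^{-1/(2^w-1)} .
\]
The exponent has the following origin. In a network of cost $Q$, factors of sizes roughly $1,Q^{-1},Q^{-2},Q^{-4},\dots$ must be encoded in independent directions, because each is $Q$ times smaller than the product of all the earlier ones. A layer of $w$ neurons runs out of directions at the $(w+1)$-st factor, when the product is $Q^{-(2^w-1)}$. The larger part of our work is to show that this is the only obstruction.

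\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We prove the lower bound for arbitrary Lipschitz edges, arbitrary depth, and arbitrary widths after the first hidden layer (Theorem~\ref{thm:main}(i)).
\item We match it with an explicit network whose hidden layers all have width at most $w$ and whose edge functions do not depend on $n$ (Theorem~\ref{thm:main}(ii)).
\item We deduce the optimal width and depth under the constraint $P\le1$ (Corollaries~\ref{cor:n}--\ref{cor:loglog}).
\item By a second construction, we show that $O(\log\log(1/\eps))$ terms suffice even in the format \eqref{eq:KS} (Theorem~\ref{thm:two}).
\end{enumerate}

\paragraph{Related work.}
Arnold \cite{arnold} showed that the continuous superpositions $\chi(\varphi(x)+\psi(y))$ do not form a closed class; the product $xy$ on the closed unit square is the classical example. See also Buck \cite{buck}. This is the qualitative case $n=2$, $w=1$ of our lower bound. A width-one obstruction for deep KANs appears in \cite{kandy}.

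For the Deep Sets model \cite{zaheer}, Wagstaff et al.\ \cite{wagstaff} proved that latent dimension $n$ is needed for universal representation and approximation. Syed, Nambiar and Siegel \cite{syed} prove bounds of this kind for vector inputs and Janossy pooling. Those results concern targets that a narrow model cannot represent or cannot approximate. They do not give the Lipschitz cost of a target that it can approximate. The KAN lower bounds of Ni et al.\ \cite{ni} concern worst-case size over Sobolev balls.

Using the Borsuk--Ulam theorem against continuous encoders is a standard method \cite{dhm,wagstaff,syed}. Lipschitz constraints on encoder and decoder are studied, for classes of functions, in \cite{cdpw}. Our quantity $Q$ is a variant of the path norm \cite{nts} and of the envelope norm in Tankman's sequel \cite{tankman2}. One step of our construction uses Bennett's idea of undoing a computation to recover memory \cite{bennett}. We know of no earlier result that determines the trade-off between width and Lipschitz cost for the product.

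\section{Preliminaries}

We write $u\wedge v=\min\{u,v\}$ and $u\vee v=\max\{u,v\}$. For any finite list $x$, $\Pi(x)$ is the product of its entries, and the empty product is $1$.

\subsection{KAN definition}

\begin{definition}
A \emph{KAN} of depth $L$ and widths $(n_0,\dots,n_L)$, with $n_0=n$ and $n_L=1$, is given by edge functions $\varphi_{l,i,j}:\R\to\R$. It computes
\[
x_{l+1,j}=\sum_{i=1}^{n_l}\varphi_{l,i,j}(x_{l,i}),\qquad 0\le l<L,\quad 1\le j\le n_{l+1}.
\]
Its \emph{hidden width} is $\max_{l\ge1}n_l$; the input layer is not counted.
\end{definition}

Edges are Lipschitz unless stated otherwise. An edge specified on an interval is extended by constants. This class contains the spline KANs of \cite{liu,tankman} with any number of knots.

\subsection{Definitions for the main theorem}

\begin{definition}
Let $M_l$ be the matrix with entries $(M_l)_{ji}=\Lip(\varphi_{l,i,j})$. The \emph{layer-wise Lipschitz product} \cite{tankman} and the \emph{path sum} are
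\[
P=\prod_{l=0}^{L-1}\max_{i,j}\,(M_l)_{ji},\qquad
Q=\max_{1\le i\le n}\,(M_{L-1}\cdots M_0)_{1i}.
\]
\end{definition}

Thus $Q$ is obtained by multiplying the Lipschitz constants along each path from an input to the output, summing over these paths, and taking the worst input.

\subsection{Comparison of \texorpdfstring{$P$ and $Q$}{P and Q}}

The product $P$ can be lowered by adding layers that do nothing, whereas $Q$ cannot. We therefore prove our bounds for $Q$ and translate them with the next lemma. Its part (b) is a form of the diagonal balancing in \cite{tankman2}.

\begin{lemma}\label{lem:PQ}
Consider a KAN of depth $L$, hidden width at most $w$ and path sum $Q$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $Q\le w^{L-1}P$.
\item The same function has a KAN of the same architecture with $P\le Q$.
\item For each integer $m\ge1$, it has a KAN of depth $L+m+1$ and hidden width at most $w$ with $P\le w^{-m}Q$.
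\end{enumerate}
\end{lemma}

\begin{proof}
(a) At most $w^{L-1}$ paths leave each input, and each contributes at most $P$.

(b) For $l\ge1$ let $\beta_{l,i}=(M_{L-1}\cdots M_l)_{1i}$, with $\beta_{L,1}=1$. Multiply the value of neuron $(l,i)$ by $\beta_{l,i}$. The first edges become $\beta_{1,j}\varphi_{0,i,j}$, which are $Q$-Lipschitz. The later edges become $u\mapsto\beta_{l+1,j}\varphi_{l,i,j}(u/\beta_{l,i})$. They are $1$-Lipschitz because $\beta_{l,i}=\sum_j\beta_{l+1,j}(M_l)_{ji}$. If $\beta_{l,i}=0$, then $\beta_{l+1,j}\varphi_{l,i,j}$ is constant, and we use that constant.

(c) After applying (b), copy the output to $w$ neurons. Then append $m$ fully connected layers with all edges equal to $u\mapsto u/w$. The last has one neuron and the others have $w$.
\end{proof}

\section{A collision lemma}

A first layer with $w$ neurons is a map $\Gamma(x)=\sum_i\gamma_i(x_i)$ into $\R^w$. When $w<n$, it identifies two distinct inputs, but these might have the same product. We use additivity to pass to two inputs whose products differ by a factor of $2$ and whose images are still very close.

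\begin{lemma}[Collision lemma]\label{lem:collision}
Let $1\le w<n$ and $d_1,\dots,d_w\in(0,\frac12]$. Put $b_0=1$ and $b_j=d_1\cdots d_j$, and let $0\le a\le\min_jd_j/2$. Let $\gamma_1,\dots,\gamma_n:[a,1]\to\R^w$ be continuous and set $\Gamma(x)=\sum_i\gamma_i(x_i)$. Then there are $j\in\{0,\dots,w\}$, points $u,v\in[a,1]^n$ and numbers $s_i,t_i\in[d_i/2,2d_i]$ such that
\[
\Pi(u)=b_j,\qquad \Pi(v)=\tfrac12b_j,\qquad
\Gamma(u)-\Gamma(v)=\sum_{i=j+1}^{w}\bigl(\gamma_i(t_i)-\gamma_i(s_i)\bigr).
\]
\end{lemma}

\begin{proof}
We use partial products as coordinates. Let $B=\prod_{j=0}^w[b_j/2,b_j]\subset\R^{w+1}$. For $p\in B$ and $0\le j\le w$, let $X_j(p)$ be the point with
\[
x_n=p_0,\qquad x_i=p_i/p_{i-1}\quad(1\le i\le j),\qquad x_i=1\quad(j<i<n).
\]
Since $p_i/p_{i-1}\in[d_i/2,2d_i]$, this point lies in $[a,1]^n$. Its product is $p_j$.

The Borsuk--Ulam theorem says that every continuous map $S^w\to\R^w$ takes equal values at some antipodal pair \cite{matousek}. By radial projection, there are $p,p'\in\partial B$, symmetric about the centre of $B$, with $\Gamma(X_w(p))=\Gamma(X_w(p'))$. They lie on opposite faces. After exchanging them if necessary, $p_j=b_j$ and $p'_j=b_j/2$ for some $j$.

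Take $u=X_j(p)$, $v=X_j(p')$, $s_i=p_i/p_{i-1}$ and $t_i=p'_i/p'_{i-1}$. Then
\[
\Gamma(u)=\Gamma(X_w(p))+\sum_{i=j+1}^w\bigl(\gamma_i(1)-\gamma_i(s_i)\bigr),
\]
and likewise for $v$ with $p'$ and $t_i$. Subtracting the two identities finishes the proof.
\end{proof}

\section{Main theorem}

\subsection{A product block of width \texorpdfstring{$w$}{w}}\label{sec:block}

Let $K_1,K_2,\ldots$ satisfy $K_j\ge72$ and $K_j\le2K_{j+1}$. Define
\begin{equation}\label{eq:scales}
\tau_0=1,\qquad \delta_j=\frac{\tau_{j-1}}{K_j},\qquad \tau_j=2\delta_j\tau_{j-1},\qquad c_j=\frac{\delta_j+\delta_{j+1}}2 .
\end{equation}
These sequences decrease, and
\begin{equation}\label{eq:ineq}
\delta_j/2\le c_j\le\delta_j\le\tau_{j-1},\qquad \delta_{j+1}\le\delta_j/36 .
\end{equation}
Neuron $j$ will hold a product in which the factors below $\delta_j$ have been raised:
\[
A_j(t)=\begin{cases}
t,&\delta_j\le t\le1,\\
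(t+\delta_j)/2,&\delta_{j+1}\le t\le\delta_j,\\
c_j,&0\le t\le\delta_{j+1},
\end{cases}
\qquad
Z_j(x)=\prod_iA_j(x_i),\qquad Y_j=Z_j\wedge\tau_{j-1}.
\]
For a positive sequence $y=(y_k)$, put $Sy=(y_k/c_k)_k$. Applied to $Z(x)$, this removes the contribution of one very small factor. Define decoders by $E_0=0$ and
\begin{equation}\label{eq:E}
E_j(y)=\min\bigl\{\,y_j,\ \ 2y_j-\delta_j\,(E_{j-1}(Sy)\wedge1)\,\bigr\}.
\end{equation}
Note that $E_j(y)$ depends only on $y_1,\dots,y_j$, and that $E_1(y)=y_1$.

The first term in \eqref{eq:E} is meant for inputs with no factor below $\delta_j$. The second is meant for inputs with exactly one such factor: it uses the earlier neurons to find the product of the remaining factors. In Section~\ref{sec:verify} we prove the \emph{decoding identity}
\begin{equation}\label{eq:decode}
\bigl(E_j(Y(x))\vee\tau_j\bigr)\wedge\tau_{j-1}
=\bigl(\Pi(x)\vee\tau_j\bigr)\wedge\tau_{j-1}
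\qquad(x\in[0,1]^n,\ j\ge1).
\end{equation}

\begin{proposition}[Product block]\label{prop:block}
Let $h:[0,1]\to\R$ be Lipschitz, and let $\lambda_j$ be its Lipschitz constant on $[0,\tau_{j-1}]$. For all $n,w\ge1$, each of the functions
\[
\textup{(a)}\ \ h(\Pi\vee\tau_w)\ \text{ on }[0,1]^n,\qquad\qquad
\textup{(b)}\ \ h(\Pi)\ \text{ on }[\delta_w,1]^n
\]
is computed exactly by a KAN of hidden width at most $w$ and depth at most $3w^2$, with
\[
Q\le36\sum_{j=1}^w\lambda_jK_j .
\]
\end{proposition}

\begin{proof}
Put $h_j(u)=h((u\vee\tau_j)\wedge\tau_{j-1})-h(\tau_j)$, which is $\lambda_j$-Lipschitz. Telescoping and \eqref{eq:decode} give
\begin{equation}\label{eq:sum}
h(\Pi\vee\tau_w)=h(\tau_w)+\sum_{j=1}^wh_j(E_j(Y)).
\end{equation}
We evaluate the right side, treating the neurons of a layer as $w$ registers. Registers not mentioned in a step are forwarded by identity edges. Fix an input coordinate, and call the path sum from that input to a register its \emph{weight}.

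\paragraph{Encoding.}
The first layer computes $z_k=\sum_i\delta_k\log A_k(x_i)$ for $k\le w$. Its edges are $1$-Lipschitz. The second layer computes $Y_k=e^{z_k/\delta_k}\wedge\tau_{k-1}$ by an edge of Lipschitz constant $\tau_{k-1}/\delta_k=K_k$. Register $k$ now holds $Y_k$ and has weight at most $K_k$.

\paragraph{A rescaled recursion.}
Fix $j\le w$ and put $e_k=c_k^{\,j-k}E_k(S^{j-k}Y)$ for $1\le k\le j$. Then $e_1=Y_1$ and $e_j=E_j(Y)$. For $k\ge2$, \eqref{eq:E} becomes
\begin{equation}\label{eq:e}
e_k=\min\{Y_k,\ 2Y_k-\psi_k(e_{k-1})\},\qquad
\psi_k(u)=\delta_k\,c_k^{\,j-k}\Bigl(\frac{u}{c_{k-1}^{\,j-k+1}}\wedge1\Bigr).
\end{equation}
By \eqref{eq:ineq}, $\Lip(\psi_k)\le\delta_k/c_{k-1}\le1/18$.

\paragraph{The decoders $j=w$ and $j=w-1$.}
No register is free, so we compute in place. Let $\sigma(t)=\min\{t,2t\}$. If registers $k-1$ and $k$ hold $(u,v)=(e_{k-1},Y_k)$, then the two layers
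\[
(u,v)\ \longmapsto\ \bigl(u,\ v-\psi_k(u)\bigr)\ \longmapsto\ \bigl(u,\ \sigma(v-\psi_k(u))+\psi_k(u)\bigr)
\]
replace $Y_k$ by $e_k$. The same two layers with the $1$-Lipschitz map $\sigma^{-1}$ in place of $\sigma$ undo this update. Perform the updates $k=2,\dots,j$, and then undo those with $k=j-1,\dots,2$, in that order. Register $j$ now holds $E_j(Y)$, and every other register has its previous value. This takes at most $4(j-1)$ layers.

If $u$ and $v$ have weights $q_u$ and $q_v$, an update gives weight at most $2q_v+q_u/6$. An undoing gives weight at most $q_v+q_u/9$. Suppose that each register $k$ starts with weight at most $mK_k$. Since $K_{k-1}\le2K_k$, induction on $k$ bounds the weights by $3mK_k$ after the updates, and hence by $4mK_k$ at the end.

Do this for $j=w$ and then for $j=w-1$. Each register $k$ now has weight at most $16K_k$. One more layer merges the last two registers into an accumulator holding $h(\tau_w)+h_w(E_w(Y))+h_{w-1}(E_{w-1}(Y))$. If $w=1$, everything with index $w-1$ is omitted.

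\paragraph{The decoders $j\le w-2$.}
One register is now free. For each such $j$, load $e_1=Y_1$ into it and iterate \eqref{eq:e} in the form
\[
e_k=Y_k+\bigl((Y_k-\psi_k(e_{k-1}))\wedge0\bigr),
\]
with two layers per step. By induction, $e_k$ has weight at most $32K_k+36K_{k-1}/18\le36K_k$. Then add $h_j(e_j)$ to the accumulator. This takes $2j$ layers in all.

The accumulator ends with the value \eqref{eq:sum} and with weight at most $36\sum_j\lambda_jK_j$. The depth is $3$ if $w=1$. Otherwise it is at most $3+4(w-1)+4(w-2)+(w-1)(w-2)\le3w^2$. This proves (a).

On $[\delta_w,1]^n$ we have $Y_w=\Pi\wedge\tau_{w-1}$, and therefore $h(\Pi)=h(Y_w)+\sum_{j<w}h_j(E_j(Y))$. For (b), skip the decoder $j=w$ and apply $h|_{[0,\tau_{w-1}]}$ to register $w$ in place of $h(\tau_w)+h_w$. The same bounds hold.
\end{proof}

\subsection{The trade-off}

For integers $r,w\ge1$ and numbers $0\le a\le\frac12$, $0\le\eps\le\frac18$, not both zero, put
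\begin{equation}\label{eq:kappa}
\kappa=\min\Bigl\{\eps^{-1/((r+1)^w-1)},\ \ a^{-1/(r+1)^{w-1}}\Bigr\},
\end{equation}
where a negative power of $0$ is $\infty$. The principal case is $r=1$, $a=0$, in which $\kappa=\eps^{-1/(2^w-1)}$.

\begin{theorem}[Width--Lipschitz trade-off]\label{thm:main}
Let $f=(x_1\cdots x_n)^r$ on $[a,1]^n$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $w<n$, every KAN with $n_1\le w$ that approximates $f$ uniformly within $\eps$ has
\[
Q\ \ge\ \kappa/128 .
\]
\item For every $n$, some KAN of hidden width at most $w$ and depth at most $3w^2$ approximates $f$ uniformly within $\eps/2$ and has
\[
Q\ \le\ 288\,r\,(\kappa+9w).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of (i).}
We may pad the first layer so that $n_1=w$. Write the network as $g=F\circ\Gamma$, where $\Gamma(x)=\sum_i\gamma_i(x_i)$ is the first layer. Let $\beta=M_{L-1}\cdots M_1$ and $\|z\|_*=\sum_k\beta_k|z_k|$. Propagating differences through the layers gives
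\begin{equation}\label{eq:encdec}
|F(z)-F(z')|\le\|z-z'\|_*,\qquad \|\gamma_i(s)-\gamma_i(t)\|_*\le Q|s-t| .
\end{equation}
The values of $g$ at $(1,1,\dots,1)$ and $(\frac12,1,\dots,1)$ differ by at least $\frac12-2\eps\ge\frac14$. Hence $Q\ge\frac12$, which settles the case $\kappa<16$.

For $\kappa\ge16$, put $\theta=8/\kappa\le\frac12$ and $d_j=\theta^{(r+1)^{j-1}}$. Then $b_j=d_1\cdots d_j$ satisfies
\[
b_j^{\,r}=\theta^{(r+1)^j-1},\qquad \sum_{i>j}d_i\le2d_{j+1}=2\theta\,b_j^{\,r}.
\]
By \eqref{eq:kappa}, $d_w\ge8a$ and $b_w^{\,r}\ge8\eps$. Take $j,u,v$ from Lemma~\ref{lem:collision}. Using \eqref{eq:encdec},
\[
\tfrac12b_j^{\,r}\ \le\ f(u)-f(v)\ \le\ 2\eps+\|\Gamma(u)-\Gamma(v)\|_*
\ \le\ 2\eps+2Q\sum_{i>j}d_i\ \le\ \bigl(\tfrac14+4Q\theta\bigr)b_j^{\,r}.
\]
Therefore $Q\ge1/(16\theta)=\kappa/128$.

\smallskip
\emph{Proof of (ii).}
Let $B_j=72+2^{3-j}\kappa$. In \eqref{eq:scales}, choose recursively $K_j=B_j\tau_{j-1}^{1-r}$. Then $K_j\ge72$ and $K_j\le2K_{j+1}$, as required. We have
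\[
\delta_j=\tau_{j-1}^{\,r}/B_j,\qquad \tau_j=2\tau_{j-1}^{\,r+1}/B_j .
\]
Since $B_j\ge2^{3-j}\kappa$ and $r+1\ge2$, induction gives $\tau_j\le2^{-j}\kappa^{-((r+1)^j-1)/r}$. Consequently
\[
\tau_w^{\,r}\le\tfrac12\,\kappa^{-((r+1)^w-1)},\qquad \delta_w\le\kappa^{-(r+1)^{w-1}} .
\]
Apply Proposition~\ref{prop:block} with $h(u)=u^r$. If the first term in \eqref{eq:kappa} is the minimum, then $\tau_w^{\,r}\le\eps/2$, and network (a) has error at most $\eps/2$. Otherwise $\delta_w\le a$, and network (b) is exact. In both cases $\lambda_jK_j=rB_j$, so
\[
Q\le36r\sum_{j=1}^wB_j\le36r(72w+8\kappa). \qedhere
\]
\end{proof}

\begin{remark}[Spline edges]
Piecewise-linear interpolation does not increase Lipschitz constants. On a sufficiently large and fine uniform grid, it changes the output of a fixed network by as little as we wish. For $\eps>0$, part (ii) therefore holds with error $\eps$ for spline KANs as defined in \cite{tankman}.
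\end{remark}

\subsection{Consequences for \texorpdfstring{$P$}{P}}

In this subsection the target is $\Pi$ on $[0,1]^n$, with $n\ge2$ and $0<\eps\le\frac18$. By Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:PQ}(a), a KAN of hidden width $w<n$, depth $L$ and error at most $\eps$ satisfies
\begin{equation}\label{eq:Plower}
P\ \ge\ \frac{\eps^{-1/(2^w-1)}}{128\,w^{L-1}} .
\end{equation}
Unlike the Jacobian bound \cite[Proposition~4.8]{tankman}, this diverges on a fixed architecture as $\eps\to0$.

\begin{corollary}[Exact width]\label{cor:n}
A KAN of hidden width $n$ with $P\le1$ represents $\Pi$ exactly. No KAN with $n_1<n$ represents $\Pi$ exactly, even if its edges are only continuous.
\end{corollary}

\begin{proof}
For the first claim, apply the multiplication block of \cite{tankman} repeatedly, discarding the operands each time:
\[
(u,v)\mapsto(u+v,\,u-v)\mapsto\tfrac14(u+v)^2-\tfrac14(u-v)^2 .
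\]
All edges are $1$-Lipschitz on the ranges that occur.

For the second, suppose that $\Pi=F\circ\Gamma$ with $w=n_1<n$. The map $F$ is uniformly continuous on the compact image of $\Gamma$. Choose $\rho_0,d_1,\rho_1,\dots,d_w,\rho_w$ in this order, as follows. Take $\rho_j>0$ such that image points within Euclidean distance $\rho_j$ have $F$-values differing by less than $b_j/2$. Take $d_i\in(0,\frac12]$ such that $\gamma_i([0,2d_i])$ has diameter at most $\min_{j<i}\rho_j/w$. Lemma~\ref{lem:collision} now gives $u,v$ with $|\Gamma(u)-\Gamma(v)|\le\rho_j$ and $\Pi(u)-\Pi(v)=b_j/2$, a contradiction.
\end{proof}

\begin{corollary}[Depth under $P\le1$]\label{cor:depth}
For $2\le w<n$, the least depth of a KAN with hidden width at most $w$, error at most $\eps$ and $P\le1$ is
\[
\frac{\log_w(1/\eps)}{2^w-1}+O(w^2),
\]
with an absolute implied constant. The upper bound holds for all $n$.
\end{corollary}

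\begin{proof}
The main term is $\log_w\kappa$. By \eqref{eq:Plower}, $L\ge\log_w\kappa-6$. Conversely, apply Lemma~\ref{lem:PQ}(c) to the network of Theorem~\ref{thm:main}(ii), with $m=\lceil\log_w(288(\kappa+9w))\rceil=\log_w\kappa+O(1)$.
\end{proof}

\begin{corollary}[Width independent of $n$]\label{cor:loglog}
For every $n$, error $\eps$ and $P\le1$ are attainable with hidden width $w=\lceil\log_2(1+\log_2(1/\eps))\rceil$ and depth $O(w^2)$. Conversely, networks with error $\eps\to0$, bounded $P$ and depth $(\log(1/\eps))^{o(1)}$ have hidden width at least
\[
\min\bigl\{n,\ (1-o(1))\log_2\log_2(1/\eps)\bigr\}.
\]
\end{corollary}

\begin{proof}
The first claim follows from Corollary~\ref{cor:depth}, since $2^w-1\ge\log_2(1/\eps)$. For the second, if $w<n$ then \eqref{eq:Plower} gives
\[
(2^w-1)\bigl(7+\log_2P+(L-1)\log_2w\bigr)\ge\log_2(1/\eps).
\]
Taking logarithms gives the claim.
\end{proof}

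\section{Inductive verification of the decoding identity}\label{sec:verify}

We use the notation of Section~\ref{sec:block}. The two lemmas below together give \eqref{eq:decode}.

\subsection{The truncation rule}

\begin{lemma}\label{lem:trunc}
For $j\ge1$ we have $E_j(Y)\wedge\tau_{j-1}=E_j(Z)\wedge\tau_{j-1}$.
\end{lemma}

\begin{proof}
We prove at the same time, by induction on $j$, that
\[
E_j(S^\ell Y)\wedge1=E_j(S^\ell Z)\wedge1\qquad\text{for all }\ell\ge1 .
\]
This is trivial for $j=0$. Let $j\ge1$ and $\ell\ge0$.

If $Z_j\le\tau_{j-1}$, then $Y_j=Z_j$. The induction hypothesis for $\ell+1$ and \eqref{eq:E} give $E_j(S^\ell Y)=E_j(S^\ell Z)$.

Otherwise both $y=S^\ell Y$ and $y=S^\ell Z$ satisfy $y_j\ge\tau_{j-1}/c_j^{\,\ell}\ge\delta_j$. Hence $E_j(y)=y_j$. This value is at least $\tau_{j-1}$, and by \eqref{eq:ineq} it is at least $1$ when $\ell\ge1$.
\end{proof}

\subsection{The inductive decoding lemma}

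\begin{lemma}\label{lem:decode}
For every $j\ge0$ and every finite list $x$ of numbers in $[0,1]$,
\[
E_j(Z(x))\vee\tau_j=\Pi(x)\vee\tau_j .
\]
In particular, $E_j(Z(x))=\Pi(x)$ whenever $\Pi(x)>\tau_j$.
\end{lemma}

\begin{proof}
For $j=0$ both sides equal $1$. For $j\ge1$, both $\Pi(x)$ and $E_j(Z(x))$ are at most $Z_j(x)$. So the claim holds whenever $Z_j(x)\le\tau_j$. Call an entry \emph{small} if it is less than $\delta_j$. A small entry $t$ has $A_j(t)\le\delta_j$, and $A_j$ fixes all other entries.

For $j=1$ we have $E_1(Z)=Z_1$. This equals $\Pi$ if no entry is small, and is at most $\delta_1\le\tau_1$ otherwise. Now let $j\ge2$, and assume the lemma for all smaller indices and all lists.

\smallskip
\noindent\emph{Case 1: at least two small entries.}
Then $Z_j\le\delta_j^2\le\delta_j\tau_{j-1}\le\tau_j$.

\smallskip
\noindent\emph{Case 2: exactly one small entry $t$.}
Let $x'$ be the list without $t$, and put $R=\Pi(x')$. Then $Z_j(x)=A_j(t)R$. If $R\le\tau_{j-1}$, this is at most $\tau_j$. So assume $R>\tau_{j-1}$.

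For $k<j$ we have $t<\delta_{k+1}$, so $A_k(t)=c_k$ and $(SZ(x))_k=Z_k(x')$. By induction $E_{j-1}(SZ(x))=R$. Since $A_j(t)\le\delta_j$,
\[
E_j(Z(x))=\bigl(2A_j(t)-\delta_j\bigr)R=(t\vee\delta_{j+1})R .
\]
If $t\ge\delta_{j+1}$, this is $\Pi(x)$. Otherwise both it and $\Pi(x)$ are at most $\delta_{j+1}\le\tau_j$.

\smallskip
\noindent\emph{Case 3: no small entry.}
Now $Z_j=\Pi$, and we may assume $\Pi>\tau_j$. We must show that the minimum in \eqref{eq:E} selects its first term. Write $\eta=\delta_j$, $\delta=\delta_{j-1}$ and $c=c_{j-1}=(\delta+\eta)/2$. It suffices to prove
\begin{equation}\label{eq:goal}
\eta\,E_{j-1}(SZ)\le\Pi .
\end{equation}
Let $t_1,\dots,t_m$ be the entries in $[\eta,\delta)$. Let $x'$ be the list of the other entries, and put $R=\Pi(x')$. Then $\Pi=t_1\cdots t_mR$, and
\begin{equation}\label{eq:first}
E_{j-1}(SZ)\le\frac{Z_{j-1}}c=\frac Rc\prod_{i=1}^m\frac{t_i+\delta}2 .
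\end{equation}
This settles three subcases.
\begin{itemize}[leftmargin=*]
\item If $m=0$, then \eqref{eq:goal} follows from $\eta\le c$.
\item If $m=1$, it follows from $\eta(t_1+\delta)\le t_1(\eta+\delta)$.
\item If $m\ge2$ and $\delta^{m-2}R\le\tau_{j-2}$, the right side of \eqref{eq:first} is at most $2\delta^{m-1}R\le2\delta\tau_{j-2}=\tau_{j-1}$. Then \eqref{eq:goal} follows from $\eta\tau_{j-1}\le\tau_j<\Pi$.
\end{itemize}
Since $\delta\le\tau_{j-2}$, the only remaining possibility is $m=2$ and $R>\tau_{j-2}$. For $k\le j-2$ we then have $A_k(t_1)=A_k(t_2)=c_k$, so $(S^2Z(x))_k=Z_k(x')$. By induction $E_{j-2}(S^2Z(x))=R$. The second term in \eqref{eq:E}, at index $j-1$, gives
\[
E_{j-1}(SZ)\le\frac{2Z_{j-1}}c-\delta R
=R\,\frac{t_1t_2+\delta(t_1+t_2-\eta)}{\delta+\eta}.
\]
Finally, $(t_1-\eta)(t_2-\eta)\ge0$ says that $\eta(t_1+t_2-\eta)\le t_1t_2$. Hence
\[
\eta\,E_{j-1}(SZ)\le R\,\frac{\eta\,t_1t_2+\delta\,t_1t_2}{\delta+\eta}=\Pi . \qedhere
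\]
\end{proof}

\section{Examples}

\subsection{The Sprecher baseline}

The product block has depth $O(w^2)$. We now show that doubly logarithmic width is possible already in the two-layer format \eqref{eq:KS}.

\begin{theorem}[Two layers]\label{thm:two}
Let $0<\eps\le\frac18$ and $m=\lceil\log_2\log_2(1/\eps)\rceil$. For every $n$, a superposition \eqref{eq:KS} with $7m$ terms and $P\le5$ approximates $\Pi$ on $[0,1]^n$ within $\eps$. Consequently, the least number of terms that achieves error $\eps$ and $P\le1$ for all $n$ is $\Theta(\log\log(1/\eps))$.
\end{theorem}

\begin{proof}
All our terms are multiples of expressions $H(C\prod_iA(x_i))$. Here $C>0$, the function $\log A$ is $\ell$-Lipschitz, and $H$ is $1$-Lipschitz and constant on some ray $[\beta,\infty)$. Such an expression has the $1$-Lipschitz inner function $\ell^{-1}\log A$ and the outer function $z\mapsto H(Ce^{\ell z})$, which is $\beta\ell$-Lipschitz. The \emph{cost} of a term is $\beta\ell$ times the absolute value of its coefficient. Then $P$ is at most the largest cost.

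For $\alpha\le\beta$ let $s_{\alpha,\beta}(u)=(u\wedge\beta)-(u\wedge\alpha)$. Put $M=2^m\ge4$, so that $2^{-M}\le\eps$. Let $\eta_0=1/M$ and $\eta_j=2\eta_{j-1}^2$. Then $2\eta_j\le2^{-2^j}$, and
\begin{equation}\label{eq:slices}
\Pi=\sum_{k=1}^ms_{2^{-k},\,2^{1-k}}(\Pi)+\sum_{j=1}^ms_{\eta_j,\,\eta_{j-1}}(\Pi)+(\Pi\wedge\eta_m).
\end{equation}
We drop the last summand, which is at most $\eps/2$. For $0<\delta<1$ define
\[
V_\delta=\prod_i(x_i\vee\delta),\qquad U_\delta=\prod_i\frac{x_i+(x_i\vee\delta)}2 .
\]
The logarithm of each factor is $(1/\delta)$-Lipschitz, and $\Pi\le U_\delta\le V_\delta$. If no entry is below $\delta$, these three products are equal. If exactly one is, then $V_\delta\le\delta$ and $2U_\delta-V_\delta=\Pi$.

\paragraph{The first sum.}
For $\delta=2^{-k}$ we have $s_{\delta,2\delta}(\Pi)=s_{\delta,2\delta}(V_\delta)$, because both sides vanish when some entry is below $\delta$. This is one term of cost $2$.

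\paragraph{The second sum.}
Write $\eta=\eta_{j-1}$, $\tau=\eta_j=2\eta^2\le\eta$ and $s=s_{\tau,\eta}$. We introduce a factor that counts small entries. Let $\nu$ equal $1$ on $[0,\eta]$, equal $0$ on $[2\eta,1]$, and be affine in between. Put
\[
\rho=2^M\prod_i2^{-M\nu(x_i)},\qquad
D_\delta=2\bigl((\rho U_\delta)\wedge\tau\bigr)-\bigl((\rho V_\delta)\wedge\tau\bigr),
\]
and
\[
G=2s(U_\eta)-s(V_\eta)+D_\eta-D_\tau .
\]
Thus $G$ has six terms. The first two cost at most $2$. Since $M\eta\le1$, the other four cost at most $2\tau(1/\tau+M\ln2/\eta)\le2+4\ln2<5$. We claim that $|G-s(\Pi)|\le\tau2^{-M}$.

\emph{No entry is below $\eta$.} Then $U_\eta,V_\eta,U_\tau,V_\tau$ all equal $\Pi$. So $D_\eta=D_\tau$ and $G=s(\Pi)$.

\emph{Exactly one entry is below $\eta$.} Then $\rho\le1$, and $D_\tau=(\rho\Pi)\wedge\tau$. Indeed, either that entry is at least $\tau$ and $U_\tau=V_\tau=\Pi$, or else $V_\tau\le\tau$ and the truncations in $D_\tau$ have no effect.
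\begin{itemize}[leftmargin=*]
\item If $\rho=1$, use $s(u)+(u\wedge\tau)=u$ for $u\le\eta$. This gives $G=2U_\eta-V_\eta-(\Pi\wedge\tau)=s(\Pi)$.
\item If $\rho<1$, a second entry is below $2\eta$, so $V_\eta\le\tau$. Then $s$ vanishes at $\Pi$, $U_\eta$ and $V_\eta$, and $D_\eta=\rho\Pi=D_\tau$. Again $G=s(\Pi)$.
\end{itemize}

\emph{At least two entries are below $\eta$.} Then $V_\tau\le V_\eta\le\eta^2$ and $\rho\le2^{-M}$. The values of $s$ vanish as before, and $|D_\delta|\le\rho V_\delta$ for $\delta\in\{\eta,\tau\}$. Hence $|G-s(\Pi)|\le2\eta^22^{-M}=\tau2^{-M}$.

\smallskip
This proves the claim. We have used $m+6m$ terms, and the total error is at most $\eps/2+2^{-M}\sum_{j\ge1}\eta_j\le3\eps/4$. Splitting each term into five equal parts gives $P\le1$. The matching lower bound is Corollary~\ref{cor:loglog}.
\end{proof}

\subsection{Compositionally structured functions}

Suppose that $H$ is bi-Lipschitz on $[0,1]$. Appending $H$ or $H^{-1}$ to a network multiplies its error and its path sum by at most a constant. So $H(\Pi^r)$ has the same optimal order as $\Pi^r$. Taking $H(u)=\sin u$ with $r=1$, and $H(u)=\cos\sqrt u$ with $r=2$, we obtain the following orders as $\eps\to0$ or $a\to0$. The first four rows come from the four test families in \cite[Section~6.2]{tankman}.

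\begin{center}
\begin{tabular}{lccc}
\toprule
$f$ & hidden width & least $Q$, error $\eps$ on $[0,1]^n$ & least $Q$, exact on $[a,1]^n$\\
\midrule
$xy$ & $1$ & $\eps^{-1}$ & $a^{-1}$\\
$\sin(xy)$ & $1$ & $\eps^{-1}$ & $a^{-1}$\\
$xyz$ & $2$ & $\eps^{-1/3}$ & $a^{-1/2}$\\
$x_1\cdots x_{10}$ & $9$ & $\eps^{-1/511}$ & $a^{-1/256}$\\
$\cos(xyz)$ & $2$ & $\eps^{-1/8}$ & $a^{-1/3}$\\
\bottomrule
\end{tabular}
\end{center}

A purely multiplicative tree that uses all $n$ variables computes a monomial $\prod_ix_i^{r_i}$. Put $r_-=\min_ir_i$ and $r_+=\max_ir_i$. The substitutions $x_i=y_i^{r_+/r_i}$ and $y_i=x_i^{r_i/r_-}$ are Lipschitz and can be absorbed into the first layer. Theorem~\ref{thm:main} therefore shows that, for $w<n$ and up to constants independent of $\eps$, the least $Q$ on $[0,1]^n$ lies between
\[
\eps^{-1/((r_++1)^w-1)}\qquad\text{and}\qquad\eps^{-1/((r_-+1)^w-1)} .
\]

\section{Discussion}

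\subsection{What is proved}

For the product of $n$ variables, the theorem of \cite{tankman} can be improved to the following extent and no further.
\begin{itemize}[leftmargin=*]
\item If one architecture must reach every accuracy with bounded $P$, the optimal hidden width is $n$. Here $N=n-1$, so the order $O(n+N)$ is attained.
\item At each width $w<n$, the optimal cost grows as $\eps^{-1/(2^w-1)}$. This already happens for $n=w+1$, so bounded compositional sparsity does not prevent it.
\item If the width may depend on the accuracy, then $n+8N$ can be replaced by $O(\log\log(1/\eps))$, with two layers and $P\le1$. No bounded depth allows a smaller order for all $n$.
\end{itemize}

\subsection{Open questions}

\begin{itemize}[leftmargin=*]
\item \emph{Two layers at fixed width.} Theorem~\ref{thm:two} lets the number of terms grow with $1/\eps$. We have not determined the best exponent in the format \eqref{eq:KS} for a general fixed $w$.
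\item \emph{Other trees.} The exact exponent for monomials with unequal powers remains open, as does the case of trees that mix sums and products.
\item \emph{The additive term.} For $r=1$, the bounds in Theorem~\ref{thm:main} agree up to an absolute constant when $\kappa\ge w$. We do not know whether the term $9w$ can be removed.
\end{itemize}

\subsection{Connection to Deep Sets}

Our networks apply the same inner functions to every coordinate. They are therefore Deep Sets models \cite{zaheer}, and one model serves for sets of every size. The lower bound uses only \eqref{eq:encdec}. It thus applies to any model $F(\sum_i\gamma_i(x_i))$, with any norm on $\R^w$ and with $\Lip(F)\max_i\Lip(\gamma_i)$ in place of $Q$. So $\eps^{-1/(2^w-1)}$ is also the optimal order of the encoder--decoder Lipschitz product for multiplying more than $w$ numbers in $[0,1]$ through a latent space of dimension $w$.

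\end{document}
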